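\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\Mhat}{\hat M}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp logarithmic losses in noiseless matrix recovery\\ from random Pauli measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a $d\times d$ matrix be reconstructed by nuclear-norm minimization from $m$ random Pauli coefficients. Liu bounded the squared Frobenius error by $O(\log^6 d)$ times that of the best rank-$r$ approximation, and left open whether this loss is needed. For noiseless data and $rd\log^4d\le m\le d^{2-\gamma}$, with $\gamma>0$ fixed, we determine it. At a small fixed failure probability, the loss is $\Theta(\log^2d)$ for the worst minimizer, and $\Theta(\log d)$ after truncation to rank $r$. One explicit quantum state forces a loss of order $\log d$ on every minimizer. A similar example shows that basis pursuit from $m$ random Fourier coefficients in dimension $N$ is not $\ell_2$-instance optimal in probability, for $\log^2N\le m\le N^{1/3}$.

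In the same range of Pauli sample sizes, we show that the optimal universal error for quantum states in operator norm is $\Theta(\sqrt{(d\log d)/m})$, with a single logarithm. When $m/d$ is polylogarithmic, no choice of Pauli matrices improves this rate on the nuclear-norm ball by more than $O(\sqrt{\log\log d})$. Finally, we construct an incoherent basis in which universal rank-$r$ recovery, for $r\le d^{1/5}$, needs $\Omega(rd\log^2d)$ measurements, however they are chosen.
\end{abstract}

\section{Introduction}

A $d\times d$ matrix $M$ that is close to having rank $r$ can be estimated from far fewer than $d^2$ linear measurements, by finding a matrix $\Mhat$ of least nuclear norm that fits the data. In quantum state tomography, the natural measurements are coefficients in the Pauli basis \cite{GLFBE,Gross}. Liu \cite{Liu} proved that $O(rd\log^6d)$ random Pauli measurements have the restricted isometry property (RIP), and that the same holds in every incoherent basis. One sample therefore works for all $M$, and the recovery is called \emph{universal}. See \cite{QWZ} for a recent survey.

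Liu also considered a fixed matrix $M=M_r+M_c$, where $M_r$ is a best rank-$r$ approximation. Without noise, his Proposition 2.4 says that most samples give
\begin{equation}\label{eq-liu}
\norm{\Mhat-M}_F^2\le O(\log^6d)\,\norm{M_c}_F^2 .
\end{equation}
For Gaussian measurements the factor is a constant \cite{CP}. Liu noted that $\log^6d$ might not be tight, and proposed to reduce it by strengthening the nuclear norm quotient (NNQ) property of the sampling operator.

In this paper we find how far (\ref{eq-liu}) can be improved, for $rd\log^4d\le m\le d^{2-\gamma}$. As a statement about all minimizers, it holds with exponent $2$ and with no smaller exponent. Truncating $\Mhat$ to rank $r$ lowers the exponent to $1$. No rule for choosing among minimizers, with or without truncation, goes below $1$. Both lower bounds come from one state, an equal mixture of a basis vector and a normalized coordinate projector.

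The example has a classical counterpart. Bounds like (\ref{eq-liu}) with a constant factor are known as instance optimality in probability \cite{CDD}. They hold for $\ell_1$ minimization with Gaussian matrices \cite{Woj}, and also with Bernoulli matrices, although these lack the relevant quotient property \cite{DPW}. For Fourier sampling, the quotient method loses a polylogarithmic factor \cite{BA}. We show that a logarithmic loss comes from the decoder itself, when the number of samples is between $\log^2N$ and $N^{1/3}$.

The exponents $1$ and $2$ reflect two kinds of states that the sample cannot tell from the maximally mixed state. One kind has an eigenvalue of order $\sqrt{(d\log d)/m}$, and we build it from a Riesz product. The other is a stabilizer code of dimension $O(m/(d\log^2d))$. We find it by adapting the second-moment argument of B{\l}asiok et al.\ for Walsh matrices \cite{BLLMR}.

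The matching upper bounds are universal. For vectors, Burstein, Iosevich and Krause \cite{BIK} recently obtained the RIP with two logarithms, improving on \cite{HR}. Their idea is to charge the approximations at all scales to one entropy potential. We use this idea, with matrix multiplicative weights as in \cite{ACHKN}, and our $\log^2d$ upper bound is a matrix version of theirs. The bound with one logarithm needs a further step. We prove an asymmetric inequality for bilinear Rademacher sums, in which the cost of counting approximations multiplies only the smaller of two norms.

One may also hope to gain by choosing the measurements carefully. Gross \cite[Theorem 15]{Gross} showed that any set of Pauli matrices that distinguishes all pure states has at least $(d-2)\log_2d$ elements. The Walsh lower bound \cite{BLLMR} has two logarithms, but concerns random sets only. We construct an incoherent basis in which two logarithms are needed for \emph{every} set, at ranks up to $d^{1/5}$.

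Section 2 states the results and their applications. Section 3 proves the universal upper bounds, Section 4 gives the examples and settles (\ref{eq-liu}), and Section 5 lists open questions. Chosen sets and Fourier sampling are treated in Sections \ref{app-sets} and \ref{app-fourier}.

\medskip
\noindent\textbf{Notation:} We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the operator, Frobenius and nuclear norms. The matrix $X_r$ is a singular value decomposition of $X$ truncated to rank $r$, and $\norm{X}_{[r]}=\norm{X_r}_F$. This is a norm, equal to $\norm{X}$ for $r=1$ and to $\norm{X}_F$ for $r\ge d$. A \emph{state} is a positive semidefinite matrix of trace one. Throughout, $d=2^n$ is sufficiently large, basis vectors are indexed by $\FF_2^n$, and $E_0=|0\rangle\langle0|$. Logarithms are natural. Positive constants $c,C$ may depend on a fixed $\gamma\in(0,1)$.

\section{Our Results}

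A \emph{Hermitian unitary basis} consists of $d^2$ Hermitian unitary $d\times d$ matrices that are orthogonal in the trace inner product. Divided by $\sqrt d$, they are incoherent in the sense of \cite{Liu}, with the best possible constant. The main example is the Pauli basis $\{I,\sigma_x,\sigma_y,\sigma_z\}^{\otimes n}$. Given basis elements $U_1,\dots,U_m$, put
\[
(\calA(X))_j=\sqrt{d/m}\,\Tr(U_jX).
\]
A \emph{random sample} means that the $U_j$ are independent and uniform. A \emph{minimizer} is any
\[
\Mhat\in\arg\min\{\norm{X}_*:\ X\in\CC^{d\times d},\ \calA(X)=\calA(M)\}.
\]
We measure what the sample misses by
\[
\kappa_r=\max\{\norm{X}_{[r]}:\ \calA(X)=0,\ \norm{X}_*\le1\}.
\]
On the nuclear-norm unit ball, every minimizer has error at most $2\kappa_r$ in the norm $\norm{\cdot}_{[r]}$. Conversely, every estimator has worst-case error at least $\kappa_r$ there, because a kernel element and its negative give the same data.

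\subsection{The Kernel of the Sampling Operator}

\begin{thm}\label{thm-upper}
Take a random sample of size $m\le d^2$ from any Hermitian unitary basis. With probability at least $1-7/d$, for all $1\le r\le d$,
\[
\kappa_d\le C\sqrt{\frac{d\log^2d}{m}},\qquad
\kappa_r\le C\sqrt{\frac{d\log d}{m}}+C\,\frac{\sqrt r\,d\log^2d\,\log\log d}{m}.
\]
Here $C$ is an absolute constant.
\end{thm}

\begin{thm}\label{thm-invisible}
Take a random Pauli sample of size $m\le d^{2-\gamma}$. With probability $1-o(1)$ as $d\to\infty$, uniformly in $m$, the kernel of $\calA$ contains:
\begin{itemize}
\item[(a)] a nonzero orthogonal projector of rank at most $\max\{1,\,Cm/(d\log^2d)\}$;
\item[(b)] if $m\ge d\log^2d$, a state $\nu\succeq(s/3)E_0$, where $s=\sqrt{\gamma d\log d/(2m)}$.
\end{itemize}
\end{thm}

Thus, for a random Pauli sample with $rd\log^4d\le m\le d^{2-\gamma}$, with probability $1-o(1)$,
\begin{equation}\label{eq-rates}
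\kappa_r^2=\Theta\Bigl(\frac{d\log d}{m}\Bigr),\qquad
\kappa_d^2=\Theta\Bigl(\frac{d\log^2d}{m}\Bigr).
\end{equation}
Part (a) also gives $\kappa_r\ge c\sqrt r\,d\log^2d/m$ whenever $r\le m/(d\log^2d)$. So the last term in Theorem \ref{thm-upper} is needed, apart from its factor $\log\log d$.

The next result limits the gain from choosing the sample.

\begin{thm}\label{thm-sets}
(a) Fix $a\ge2$. If $r\le d^{1-\gamma}$ and $rd\log^2d\le m\le rd\log^ad$, then every set of $m$ Pauli matrices has
\[
\kappa_r^2\ge c_{a,\gamma}\,\frac{d\log d}{m\log\log d}.
\]
(b) There is a Hermitian unitary basis with the following two properties. For $r\le d^{1/5}$, every set of at most $c\,rd\log^2d$ elements has a nonzero matrix of rank at most $r$ in its kernel. For $d\log^2d\le m\le d^{5/4}$, every set of $m$ elements has
\[
\kappa_1^2\ge c\,\frac{d\log d}{m},\qquad \kappa_d^2\ge c\,\frac{d\log^2d}{m}.
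\]
\end{thm}

Part (a) is a short consequence of a rank bound of Alon \cite{Alon}. By part (b), the exponent in Liu's RIP theorem for general incoherent bases cannot go below $2$, even if one asks only that some good set exist.

\subsection{Applications}

Consider a random Pauli sample with $rd\log^4d\le m\le d^{2-\gamma}$. By (\ref{eq-rates}), it recovers all states at once to operator-norm error $O(\sqrt{(d\log d)/m})$. No estimator does better from these data, since $\nu$ and $I/d$ are indistinguishable. More generally, Lemma \ref{lem-cone} below, with $W=M_c$, gives for all matrices $M$ at once
\[
\norm{\Mhat-M}_{[r]}\le C\sqrt{(d\log d)/m}\;\norm{M_c}_* .
\]
At Liu's sample size, this is smaller by a factor of order $\log^{5/2}d$ than the bound $C\norm{M_c}_*/\sqrt r$ that follows from \cite[Proposition 2.3]{Liu}.

Our main application is the sharp form of (\ref{eq-liu}).

\begin{thm}\label{thm-main}
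Fix $\gamma\in(0,1)$ and $\eta\in(0,1/20]$, and let $d$ be large in terms of these. Take a random Pauli sample with $rd\log^4d\le m\le d^{2-\gamma}$.
\begin{itemize}
\item[(a)] For each $M\in\CC^{d\times d}$, with probability at least $1-\eta$, every minimizer satisfies
\[
\norm{\Mhat-M}_F^2\le\frac{C\log^2d}{\eta}\norm{M_c}_F^2,\qquad
\norm{\Mhat_r-M}_F^2\le\frac{C\log d}{\eta}\norm{M_c}_F^2 .
\]
\item[(b)] There is a state $M$, depending only on $d,m,\eta$ and with $M_c\ne0$, for which, with probability greater than $\eta$, some minimizer satisfies
\[
\norm{\Mhat-M}_F^2\ge\frac{c\log^2d}{\eta}\norm{M_c}_F^2 .
\]
\item[(c)] For the same state, with probability greater than $\eta$, every minimizer satisfies
\[
\min\bigl\{\norm{\Mhat-M}_F^2,\ \norm{\Mhat_r-M}_F^2\bigr\}\ge\frac{c\log d}{\eta}\norm{M_c}_F^2 .
\]
\end{itemize}
The constants do not depend on $\eta$.
\end{thm}

The range includes Liu's choice $m=Crd\log^6d$ for all $r\le d^{1-2\gamma}$. The improvement in (a) does not come from a better NNQ constant. Liu's value $\sqrt{d/m}$ is already optimal, because $|(\calA(X))_1|\le\sqrt{d/m}\,\norm{X}_*$. The vector form of this observation is in \cite{BA}.

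Here is the Fourier analogue of (c). For $x\in\CC^N$, put $\hat x(\omega)=\sum_tx(t)e^{2\pi i\omega t/N}$, and let $\delta_0$ be the unit vector at $0$.

\begin{prop}\label{prop-fourier}
Let $N$ be large, let $\log^2N\le m\le N^{1/3}$, and let $\omega_1,\dots,\omega_m$ be independent and uniform in $\mathbb Z_N$. There is a fixed $x\in\CC^N$ such that, with probability at least $1/5$, every $x^\sharp\in\CC^N$ of least $\ell_1$ norm with the same Fourier coefficients at the $\omega_j$ satisfies
\[
\norm{x^\sharp-x}_2^2\ge c\log N\,\norm{x-\delta_0}_2^2>0 .
\]
\end{prop}

Since $\delta_0$ is $1$-sparse, instance optimality fails at every sparsity level.

\section{Proof of the Universal Upper Bounds}

\subsection{Overview}

We prove Theorem \ref{thm-upper}. The Hermitian and anti-Hermitian parts of a kernel element lie in the kernel, so at the cost of a factor $2$ we consider only Hermitian matrices. Let $\calB$ be the set of Hermitian matrices of nuclear norm at most $1$. For $X,Z\in\calB$, define $x,z\in[-1,1]^m$ by $x_j=\Tr(U_jX)$ and $z_j=\Tr(U_jZ)$. The main tool is the following lemma, proved in Section \ref{sec-key}.

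\begin{lem}\label{lem-key}
Fix Hermitian $U_1,\dots,U_m$ with $\norm{U_j}\le1$ and $m\le d^2$. Fix $\alpha,\beta>0$ and an integer $1\le K\le d$. Let the $\eps_j$ be independent uniform signs. With probability at least $1-d^{-2}$, all $X,Z\in\calB$ with $\norm{x}_2\le\alpha$ and $\norm{z}_2\le\beta$ satisfy
\[
\Bigl|\sum_j\eps_jx_jz_j\Bigr|\le\Delta:=C_0\bigl(\beta\sqrt{\log d}+K\alpha\log d\bigr)+2^{1-K}\alpha\beta ,
\]
where $C_0$ is an absolute constant.
\end{lem}

Draw a second, independent sample $U'_1,\dots,U'_m$, with corresponding vectors $x',z'$. Exchanging $U_j$ and $U'_j$ on a random set of indices preserves the joint law, as well as $\norm{x}_2^2+\norm{x'}_2^2$ and $\norm{z}_2^2+\norm{z'}_2^2$. It multiplies the differences $x_jz_j-x'_jz'_j$ by independent signs. Apply the lemma to each sample. Except with probability $2d^{-2}$, we get
\begin{equation}\label{eq-ghost}
|\langle x,z\rangle-\langle x',z'\rangle|\le2\Delta
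\quad\text{whenever}\quad
\norm{x}_2^2+\norm{x'}_2^2\le\alpha^2,\ \ \norm{z}_2^2+\norm{z'}_2^2\le\beta^2 .
\end{equation}
We use this twice.

\paragraph{Two logarithms.}
For Hermitian $X$, put $p(X)=\sum_j\Tr(U_jX)^2$ and $q(X)=\EE\,p(X)=(m/d)\norm{X}_F^2$. Define $p'$ likewise for the second sample. Let $L=C_1\log d$, with $C_1$ large. We claim that, except with probability $3d^{-2}$,
\begin{equation}\label{eq-iso}
\max\{p(X),q(X)\}\le8\min\{p(X),q(X)\}+L^2\norm{X}_*^2\quad\text{for all Hermitian }X.
\end{equation}

Suppose $X$ violates this, and scale it so that the maximum equals $L^2$. Then $X\in\calB$, and the minimum is at most $L^2/8$. Given the first sample, $p'(X)$ has mean $q(X)$ and variance at most $q(X)\le L^2$. So with probability at least $3/4$ it is within $2L\le L^2/8$ of its mean. In that case $|p-p'|\ge3L^2/4$ and $p+p'\le2L^2$.

Take $Z=X$, $\alpha=\beta=2L$ and $K=6$. Then $2\Delta\le L^2/4+O(L\log d)<3L^2/4$, so (\ref{eq-ghost}) fails. Hence (\ref{eq-iso}) fails with probability at most $\frac43\cdot2d^{-2}$, as claimed. Setting $p(X)=0$ gives the bound on $\kappa_d$.

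\paragraph{One logarithm.}
Fix $r$ and put $t=\sqrt{m/(rd)}$. Take $\alpha=3L$, $\beta=4t+L$ and $K=\lceil\log_2L\rceil$, so that
\[
\Delta=O\bigl(t\sqrt{\log d}+\log^2d\,\log\log d\bigr).
\]
Suppose that (\ref{eq-iso}) holds and that some $X\in\calB\cap\ker\calA$ has
\begin{equation}\label{eq-bad}
\frac{m}{d\sqrt r}\norm{X}_{[r]}>2\Delta+2L .
\end{equation}
Choose $X_r$ Hermitian and put $Z=X_r/(\sqrt r\,\norm{X_r}_F)\in\calB$. Then $q(Z)=t^2$, and (\ref{eq-iso}) gives $q(X)\le L^2$ and $p(Z)\le8t^2+L^2$.

Given the first sample, the mean of $\langle x',z'\rangle$ is $(m/d)\Tr(XZ)$, which is the left side of (\ref{eq-bad}). Its variance is at most $q(X)\le L^2$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ we have
\[
p'(X)\le8L^2,\qquad p'(Z)\le8t^2,\qquad\langle x',z'\rangle>2\Delta .
\]
Since $x=0$, these contradict (\ref{eq-ghost}). So our supposition has probability at most $4d^{-2}$. The negation of (\ref{eq-bad}) is the required bound on $\kappa_r$, and a union bound over $r\le d$ proves Theorem \ref{thm-upper}.

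\subsection{Proof of Lemma \ref{lem-key} (an asymmetric bound on a bilinear sum)}\label{sec-key}

Put $V_j=U_j\oplus(-U_j)$ and $a=\log(2d)$. If $X\in\calB$ has positive and negative parts $X_\pm$, then
\[
\rho=(X_+\oplus X_-)+\frac{1-\norm{X}_*}{2d}\,I
\]
is a state on $\CC^{2d}$ with $\Tr(V_j\rho)=x_j$. We therefore work with states, and write $x_j(\rho)=\Tr(V_j\rho)$.

The von Neumann entropy $S$ takes values in $[0,a]$. By the quantum Pinsker inequality, it is $1$-strongly concave in the nuclear norm. Let $g$ be continuous and concave, let $\lambda>0$, and let $\rho_1$ maximize $F=g+S/\lambda$ over states. Then $F(\rho)\le F(\rho_1)-\norm{\rho-\rho_1}_*^2/(2\lambda)$. Hence, for Hermitian $E$,
\begin{equation}\label{eq-smooth}
\max_\rho\,\bigl[F(\rho)+\Tr(E\rho)\bigr]\le F(\rho_1)+\Tr(E\rho_1)+\lambda\norm{E}^2/2 .
\end{equation}

\paragraph{Step 1: describing $z$.}
This step follows the scheme of \cite{BIK}. Let $z_j=\Tr(V_j\rho_z)$ for a state $\rho_z$. Start from $H=0$, and write $\sigma_H=e^H/\Tr e^H$. In phase $\ell=1,2,\dots$, as long as some $j$ has $|z_j-x_j(\sigma_H)|>2^{-\ell}$, add $\pm2^{-\ell}V_j$ to $H$, with the sign of this difference.

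The potential $\log\Tr e^H-\Tr(H\rho_z)$ is nonnegative and starts at $a$. Apply (\ref{eq-smooth}) with $g(\rho)=\Tr(H\rho)$ and $\lambda=1$, for which $\rho_1=\sigma_H$ and $F(\rho_1)=\log\Tr e^H$. It shows that an update in phase $\ell$ lowers the potential by at least $4^{-\ell}/2$. So the numbers $t_\ell$ of updates satisfy $\sum_\ell4^{-\ell}t_\ell\le2a$.

Let $z^\ell=x(\sigma_H)$ at the end of phase $\ell$, and let $z^0=0$. Then $\norm{z-z^\ell}_\infty\le2^{-\ell}$. Record each signed index, and a marker at the end of each phase. The record through phase $\ell$ is a word over $2m+1$ symbols, and it determines $z^1,\dots,z^\ell$. Its length $T_\ell=\sum_{i\le\ell}(t_i+1)$ obeys
\begin{equation}\label{eq-budget}
\sum_{\ell\ge1}4^{-\ell}T_\ell=\tfrac43\sum_{i\ge1}4^{-i}(t_i+1)\le4a .
\end{equation}

\paragraph{Step 2: splitting $z$ into digits.}
If $z_j\ne0$, let $\ell(j)$ be the first $\ell\ge1$ with $|z_j^\ell|\ge2^{1-\ell}$. Then $|z_j|\ge2^{-\ell(j)}$. Define
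\[
u^0_j=z_j^{\ell(j)},\qquad u^k_j=z_j^{\ell(j)+k}-z_j^{\ell(j)+k-1}\quad(k\ge1).
\]
If $z_j=0$, no such $\ell$ exists, and we put $\ell(j)=\infty$ and $u^k_j=0$. We have $|z_j^\ell-z_j^{\ell-1}|\le3\cdot2^{-\ell}$ for all $\ell$, and $|z_j^{\ell(j)-1}|<4\cdot2^{-\ell(j)}$. Therefore
\begin{equation}\label{eq-digits}
|u^k_j|\le7\cdot2^{-\ell(j)-k}\le7\cdot2^{-k}|z_j|,\qquad
\Bigl|z_j-\sum_{k<K}u^k_j\Bigr|\le2^{1-K}|z_j| .
\end{equation}

\paragraph{Step 3: treating all $x$ at once.}
We do not discretize $x$. Instead we use a second potential, with a quadratic offset as in \cite{LRS}. Fix $\lambda,\mu>0$ and a vector $u$. For $J\subseteq\{1,\dots,m\}$ put
\[
\Psi(J)=\max_\rho\Bigl[\sum_{j\in J}\bigl(\eps_ju_jx_j(\rho)-\mu x_j(\rho)^2\bigr)+S(\rho)/\lambda\Bigr],
\qquad\text{so that }\Psi(\emptyset)=a/\lambda .
\]
For $j\notin J$, let $F$ be the expression in brackets minus $\mu x_j(\rho)^2$. Let $\rho_1$ be its maximizer, and put $\xi=x_j(\rho_1)$. Then $\xi$ depends only on the signs in $J$, and $F(\rho_1)\le\Psi(J)-\mu\xi^2$. By (\ref{eq-smooth}),
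\[
\Psi(J\cup\{j\})-\Psi(J)-\lambda u_j^2/2\le\eps_ju_j\xi-\mu\xi^2 .
\]
If $|u_j|\le\theta$, then $\cosh y\le e^{y^2/2}$ gives
\[
\EE_{\eps_j}\exp\bigl(2\mu\theta^{-2}(\eps_ju_j\xi-\mu\xi^2)\bigr)\le1 .
\]
Now let $B$ be disjoint from $J$, with $|u_j|\le\theta$ on $B$. Add its elements one at a time and apply Markov's inequality. For every $h>0$,
\begin{equation}\label{eq-block}
\Pr\Bigl[\Psi(J\cup B)-\Psi(J)>\frac\lambda2\sum_{j\in B}u_j^2+\frac{\theta^2h}{2\mu}\Bigr]\le e^{-h}.
\end{equation}

\paragraph{Step 4: the union bound.}
Set
\[
b=\log\bigl(2K(2m+1)d^2\bigr),\qquad\mu=10\sqrt{ab}/\alpha,\qquad\lambda_k=2^k\sqrt a/(5\beta).
\]
Let $0\le k<K$ and $i>k$. A record through phase $i$ determines
\[
J=\{j:\ell(j)+k<i\},\qquad B=\{j:\ell(j)+k=i\},
\]
and the values of $u^k$ on $J\cup B$. For each possible record, of length $T$ say, apply (\ref{eq-block}) with $u=u^k$, $\lambda=\lambda_k$, $\theta=7\cdot2^{-i}$ and $h=bT$. The failure probabilities sum to at most $K\sum_{T\ge1}(2m+1)^Te^{-bT}\le d^{-2}$.

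Suppose none of these events occurs, and take $x,z$ as in the lemma. Sum the increments of $\Psi$ over $i$, and use (\ref{eq-budget}) and (\ref{eq-digits}):
\[
\sum_j\eps_jx_ju^k_j
\le\mu\alpha^2+\frac a{\lambda_k}+\frac{49}2\lambda_k4^{-k}\beta^2+\frac{98ab}\mu
\le10\cdot2^{-k}\beta\sqrt a+20\alpha\sqrt{ab}.
\]
Now sum over $k<K$. By Cauchy--Schwarz, the remainder in (\ref{eq-digits}) contributes at most $2^{1-K}\alpha\beta$. Since $a,b=O(\log d)$, we get $\sum_j\eps_jx_jz_j\le\Delta$. Replacing $X$ by $-X$ gives the absolute value and completes the proof.

\section{The Examples and the Frobenius Error}

Throughout this section the sample consists of Pauli matrices $P_1,\dots,P_m$. It omits the identity with probability at least $1-d^{-\gamma}$.

\subsection{Proof of Theorem \ref{thm-invisible}(a) (an invisible stabilizer code)}

Let $k\le n$ be the largest integer with $F:=m2^k/d^2\le\gamma^2n^2/50$. Either $k=n$ or $F>\gamma^2n^2/100$. In both cases $k\ge\gamma n$, so $F\le k^2/50$. Also $d/2^k\le\max\{1,Cm/(d\log^2d)\}$.

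Label the Pauli matrices acting on the first $k$ qubits by their $X$ and $Z$ parts, in $\FF_2^k\times\FF_2^k$. For a symmetric $k\times k$ matrix $B$ over $\FF_2$, the matrices with labels in $G_B=\{(v,Bv):v\in\FF_2^k\}$ commute. The projector onto one of their joint eigenspaces lies in their span and has rank $d/2^k$. So it suffices to find $B$ such that the sample misses $G_B\setminus\{0\}$. Let $Y$ count these $B$.

If $B-B'$ has nullity $j$, then $|G_B\cap G_{B'}|=2^j$. Put $u=(2^k-1)/d^2$ and $w=(2^j-1)/d^2$. The probability of missing both sets is
\[
(1-2u+w)^m\le(1-u)^{2m}e^{2mw}\le(1-u)^{2m}\exp(2F2^{j-k}).
\]
There are at most $4\cdot2^{j(k-j)}$ subspaces of $\FF_2^k$ of dimension $j$. Vanishing on one of them imposes $jk-j(j-1)/2$ independent conditions on a symmetric matrix. So a uniform symmetric matrix has nullity at least $j$ with probability at most $4\cdot2^{-j^2/2}$. Splitting at $j=k/2$ gives
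\[
\frac{\EE Y^2}{(\EE Y)^2}\le\exp(2F2^{-k/2})+4\cdot2^{-k^2/8}e^{k^2/25}=1+o(1).
\]
Hence $Y>0$ with probability $1-o(1)$.

\subsection{Proof of Theorem \ref{thm-invisible}(b) (an invisible state with a large eigenvalue)}

We first cancel the measurements of $sE_0$ approximately, and then repair the error.

For $v\in\FF_2^n$, put $\chi_j(v)=\langle v|P_j|v\rangle$. With probability $1/d$ this is a uniform character, and otherwise it is identically zero. Thus $\chi_j(v)^2=\chi_j(0)$, and for nonzero $v,v'$,
\[
\EE\chi_j(v)=0,\qquad\EE\chi_j(v)\chi_j(v')=d^{-1}\mathbf 1_{v=v'} .
\]
Let $\avg$ denote the average over $v\ne0$, and define
\[
R(v)=\prod_j(1-s\chi_j(v))\ge0,\qquad\bar R=\avg R(v),\qquad
e_j=\avg R(v)\bigl(\chi_j(v)+s\chi_j(0)\bigr).
\]
The variables $R(v)$, $v\neq0$, have mean $1$ and are uncorrelated. Their second moments are $(1+s^2/d)^m\le d^{\gamma/2}$. So $\bar R\ge1/2$ with probability $1-o(1)$. Next,
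\[
(1-s\chi_j(v))\bigl(\chi_j(v)+s\chi_j(0)\bigr)=(1-s^2)\chi_j(v).
\]
By independence, only the terms with $v=v'$ contribute to $\EE e_j^2$. Hence
\[
\EE\norm{e}_2^2\le\frac{m\,d^{\gamma/2}}{d(d-1)}\le2d^{-\gamma/2},
\]
and $\norm{e}_2\le1/(8L)$ with probability $1-o(1)$. The state $\rho_1=\avg R(v)|v\rangle\langle v|/\bar R$ satisfies
\[
\Tr\bigl(P_j(sE_0+\rho_1)\bigr)=e_j/\bar R .
\]

Let $\Omega$ be the set of distinct sampled matrices. We may assume that $I\notin\Omega$ and that (\ref{eq-iso}) holds. For real $y$, the matrix $H=\sum_{P\in\Omega}y_PP$ has $p(H)\ge d^2\norm{y}_2^2$ and $q(H)=m\norm{y}_2^2$. Since $m\le d^2/16$, (\ref{eq-iso}) gives $\norm{H}_*\ge d\norm{y}_2/(2L)$. As $H$ is traceless,
\[
\lambda_{\max}(H)\ge\frac{\norm{H}_*}{2d}\ge\frac{\norm{y}_2}{4L}.
\]
The left side is the support function of the compact convex set $\{(\Tr P\rho)_{P\in\Omega}:\rho\text{ a state}\}$. This set therefore contains the Euclidean ball of radius $1/(4L)$ about $0$.

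Repeated samples have equal $e_j$, so there is a state $\rho_2$ with $\Tr(P_j\rho_2)=-e_j/\bar R$ for all $j$. The state $\nu=(sE_0+\rho_1+\rho_2)/(2+s)$ has the required properties.

\subsection{Proof of Theorem \ref{thm-main}(b) and (c) (a state that misleads the minimizer)}

We choose a tail that the sample is likely to see at most once. When it is seen, it acts as a single spike of noise. Spiky noise is known to be the difficult case for bounded measurement matrices \cite{DPW,KKR}.

Choose $k$ with $\theta:=m2^k/d^2\in(4\eta,8\eta]$. For large $d$ we have $1\le k\le n$. Define
\[
\tau=|10^{k-1}\rangle\langle10^{k-1}|\otimes\frac I{2^{n-k}},\qquad M=\tfrac12(E_0+\tau).
\]
The rank of $\tau$ is $m/(\theta d)>r$, so $M_c\ne0$. Moreover,
\begin{equation}\label{eq-tail}
4\norm{M_c}_F^2\le\norm{\tau}_F^2=\theta d/m\le8\eta d/m .
\end{equation}
The Pauli coefficients of $\tau$ vanish outside $G=\{I,\sigma_z\}^{\otimes k}\otimes I$. They equal $+1$ on one half $G_+$ of $G$, and $-1$ on the other half $G_-$. Every $P\in G$ satisfies $PE_0=E_0$.

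Fix a sign and an index $i$, and condition on the value $P_i=P\in G_\pm$. Up to phases, the products $P_jP$ with $j\ne i$ are independent uniform Pauli matrices. By Theorem \ref{thm-invisible}, with probability $1-o(1)$ there are states $\nu',\nu$ with
\[
\Tr(P_jP\nu')=\Tr(P_jP\nu)=0\quad(j\ne i),\qquad
\norm{\nu'}_F^2\ge\frac{c\,d\log^2d}m,\qquad\nu\succeq\frac s3E_0 .
\]
With probability at least $1-\theta\ge0.6$, no other sample lies in $G$. The events that $P_i\in G_\pm$ and that both of these conditions hold are disjoint for different $i$. For each sign, their union has probability at least $(\theta/2)(0.6-o(1))>\eta$. On this union,
\[
\calA(2M)=\calA(E_0\pm P\nu')=\calA(E_0\pm P\nu).
\]

\paragraph{The plus sign.}
Every $X$ with $\calA(X)=\calA(2M)$ has $\norm{X}_*\ge\Tr(PX)=2$. So $\Mhat=\frac12(E_0+P\nu')$ is a minimizer. (It ties with $M$ itself.) Its error is at least $\frac12(\norm{\nu'}_F-\norm{\tau}_F)$. Together with (\ref{eq-tail}), this proves (b).

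\paragraph{The minus sign.}
Since $\nu\succeq(s/3)E_0$,
\[
\norm{E_0-P\nu}_*=\norm{P(E_0-\nu)}_*\le2-2s/3 .
\]
Let $\Mhat$ be any minimizer, and put $X=2\Mhat$. The data force $\Tr(PX)=0$, and the diagonal matrix $2E_0-P$ has entries $\pm1$. Therefore
\[
2|X_{00}|=\bigl|\Tr\bigl((2E_0-P)X\bigr)\bigr|\le\norm{X}_*\le2-2s/3 ,
\]
and so $\norm{X-E_0}\ge|X_{00}-1|\ge s/3$.

For the truncation, put $\delta=\norm{X_r-E_0}$. Write $X-X_r=\Pi X\Pi'$, where $\Pi,\Pi'$ are orthogonal projectors with $\Pi X_r=X_r\Pi'=0$. Then $\norm{\Pi E_0}=\norm{\Pi(E_0-X_r)}\le\delta$, and likewise $\norm{E_0\Pi'}\le\delta$. Since $\norm X\le2$,
\[
s/3\le|X_{00}-1|\le\delta+2\delta^2 ,
\]
which gives $\delta\ge s/9$. Finally, $\norm{\tau}_F=o(s)$, so both $\Mhat$ and $\Mhat_r$ are at Frobenius distance at least $s/20$ from $M$. Together with (\ref{eq-tail}), this proves (c).

\subsection{Proof of Theorem \ref{thm-main}(a) (the matching error bounds)}

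We use the standard null-space and quotient argument \cite{Woj,CP}.

\begin{lem}\label{lem-cone}
Suppose that $\sqrt r\,\kappa_r\le1/4$ and $\calA(W)=\calA(M_c)$. For every minimizer, $H=\Mhat-M_r-W$ lies in $\ker\calA$ and satisfies $\norm{H}_*\le4\norm{W}_*$.
\end{lem}

Indeed, $M_r+W$ is feasible, so $\norm{M_r+H}_*\le\norm{\Mhat}_*+\norm W_*\le\norm{M_r}_*+2\norm{W}_*$. On the other hand, Mirsky's inequality for singular values \cite{Bhatia} gives
\[
\norm{M_r+H}_*\ge\sum_i|\sigma_i(M_r)-\sigma_i(H)|
\ge\norm{M_r}_*+\norm{H}_*-2\sqrt r\,\norm{H}_{[r]}
\ge\norm{M_r}_*+\tfrac12\norm{H}_* .
\]
This proves the lemma.

On the event of Theorem \ref{thm-upper}, the upper bounds in (\ref{eq-rates}) hold, and $\sqrt r\,\kappa_r\le1/4$. Let $W$ be the orthogonal projection of $M_c$ onto the span of the sample. Then $\calA(W)=\calA(M_c)$, $\norm{W}_F\le\norm{M_c}_F$, and $\EE\norm{W}_F^2\le(m/d^2)\norm{M_c}_F^2$. So with probability at least $1-\eta/2$,
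\[
\norm{W}_*^2\le d\norm{W}_F^2\le\frac{2m}{\eta d}\norm{M_c}_F^2 .
\]
By the lemma, $E=\Mhat-M_r$ satisfies $\norm{E}_{[k]}\le4\kappa_k\norm{W}_*+\norm{M_c}_F$ for every $k\le d$. Taking $k=d$ gives the first bound.

For the second, Weyl's inequality gives $\sigma_{r+i}(\Mhat)\le\sigma_i(E)$. Since $\Mhat_r-M_r$ has rank at most $2r$,
\[
\norm{\Mhat_r-M_r}_F\le\norm{E}_{[2r]}+\norm{\Mhat-\Mhat_r}_{[2r]}\le2\sqrt2\,\norm{E}_{[r]} .
\]
Now take $k=r$. The total failure probability is at most $\eta/2+7/d\le\eta$.

\section{Outlook}

The $\log^2d$ lower bound in Theorem \ref{thm-main} uses a tie between minimizers, whereas the $\log d$ lower bound applies to all of them. We do not know whether a natural rule, such as taking the minimizer of least Frobenius norm, achieves $\log d$ without truncation. We have also left aside noisy data, and lower bounds for $m=d^{2-o(1)}$.

For the Pauli basis itself, the smallest set that distinguishes all pure states has size between orders $d\log d$ \cite{Gross} and $d\log^2d$ (Theorem \ref{thm-upper}). Theorem \ref{thm-sets}(b) suggests that a smaller construction would have to use more about Pauli matrices than incoherence. Removing the factor $\log\log d$ from Theorem \ref{thm-sets}(a) is another open problem.

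\begin{thebibliography}{99}\small
\bibitem{GLFBE} D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert. Quantum state tomography via compressed sensing. \emph{Phys. Rev. Lett.} 105:150401, 2010.
\bibitem{Gross} D. Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:0910.1879.
\bibitem{Liu} Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. \emph{NIPS}, 2011. arXiv:1103.2816.
\bibitem{QWZ} Z. Qin, M. B. Wakin and Z. Zhu. Statistical and algorithmic foundations of probing quantum systems with compressive measurements: a review. arXiv:2605.27191.
\bibitem{CP} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.} 22, 2009.
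\bibitem{Woj} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.} 10, 2010.
\bibitem{DPW} R. DeVore, G. Petrova and P. Wojtaszczyk. Instance-optimality in probability with an $\ell_1$-minimization decoder. \emph{Appl. Comput. Harmon. Anal.} 27, 2009.
\bibitem{BA} S. Brugiapaglia and B. Adcock. Robustness to unknown error in sparse regularization. arXiv:1705.10299.
\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Walsh matrices. arXiv:1903.12135.
\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. \emph{SODA}, 2016.
\bibitem{ACHKN} S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak. Online learning of quantum states. \emph{NeurIPS}, 2018.
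\bibitem{Alon} N. Alon. Problems and results in extremal combinatorics, I. \emph{Discrete Math.} 273, 2003.
\bibitem{LRS} T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{KKR} F. Krahmer, C. K\"ummerle and H. Rauhut. A quotient property for matrices with heavy-tailed entries and its application to noise-blind compressed sensing. arXiv:1806.04261.
\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm-sets} (sets that are not random)}\label{app-sets}

\subsection{Every set of Pauli matrices}

We use the following result \cite[Theorem 9.3]{Alon}. If a real $N\times N$ matrix has ones on the diagonal and all other entries at most $\delta$ in absolute value, where $N^{-1/2}\le\delta<1/2$, then its rank is at least $c\log N/(\delta^2\log(1/\delta))$.

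Round $r$ down to a power of two, which does not increase $\kappa_r$. Put $N=d/r\ge d^\gamma$, $t=1+m/(rd)$ and $\eps=\sqrt r\,\kappa_r$. Then $\log^2d\le t\le3\log^ad$, and we must show that $\eps^2\ge c\log N/(t\log t)$. We may assume $\eps<1/4$.

A uniform isotropic subspace of $\FF_2^{2n}$ of size $N$ contains each nonzero label with probability $(N-1)/(d^2-1)$. So some such subspace contains at most $t$ measured labels. Let $\Pi_1,\dots,\Pi_N$ be its joint eigenprojectors. Each has rank $r$ and is orthogonal to every Pauli matrix outside the subspace.

Thus $\sum_ix_i\Pi_i\in\ker\calA$ for all $x$ in a subspace $V\subseteq\mathbb R^N$ of codimension at most $t$. The definition of $\kappa_r$ gives $\norm{x}_\infty\le\eps\norm{x}_1$ on $V$. By the Hahn--Banach theorem, each coordinate vector is within $\eps$ in $\ell_\infty$ of a vector in $V^\perp$.

Use these vectors as rows, and rescale them so that the diagonal entries are one. The resulting matrix has rank at most $t$ and off-diagonal entries at most $2\eps$ in absolute value. Alon's bound with $\delta=\max\{2\eps,1/t\}$ gives $\delta^2\ge c\log N/(t\log t)$. This exceeds $t^{-2}$ for large $d$, so $\delta=2\eps$. This proves (a).

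\subsection{A basis in which no choice helps}

Write $d=TD$ with $D=2^{\lfloor n/3\rfloor-1}$, so that $T\ge8D^2$. For every unordered pair $\{u,v\}$ of indices in $\FF_2^{\log_2T}$, including $u=v$, choose an independent uniform permutation $\pi_{uv}=\pi_{vu}$ of the $D\times D$ Pauli matrices. For Pauli matrices $Q$ and $P$ of sizes $T$ and $D$, define
\[
U_{Q,P}=\sum_{u,v}Q_{uv}\,|u\rangle\langle v|\otimes\pi_{uv}(P).
\]
The nonzero entries of $Q$ lie at the positions $(u,u+h)$ for a single \emph{shift} $h$. So $U_{Q,P}$ is Hermitian and unitary. Also $\Tr(U_{Q,P}U_{Q',P'})=D\,\mathbf 1_{P=P'}\Tr(QQ')$. These matrices therefore form a Hermitian unitary basis.

Let $1\le t\le D^{9/5}/2$. Call a set of $t$ Pauli matrices of size $D$ \emph{bad} if its kernel satisfies the conclusions of Theorem \ref{thm-invisible} with $(d,m,\gamma)$ replaced by $(D,2t,1/5)$. A sequence of $2t$ independent draws has $o(t)$ repetitions in expectation, so it contains $t$ distinct values with probability $1-o(1)$. Given that it does, the first $t$ distinct values form a uniform $t$-set. Hence a uniform $t$-set is bad with probability at least $1/2$.

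Fix a shift $h$ and a set of such a size. At least $T/2$ independent permutations have the form $\pi_{u,u+h}$. The probability that none of them maps the set to a bad set is at most $2^{-T/2}$. Since $T\,2^{D^2}2^{-T/2}<1$, we can fix the permutations so that this happens for no shift and no set.

Now take any $1\le m\le d^{5/4}$ basis elements, and put $t=\lceil m/T\rceil\le D^{9/5}/2$. Some shift $h$ occurs at most $t$ times. Enlarge the set of labels $P$ occurring with $h$ to a set of size $t$, and choose $u$ so that its image under $\pi_{u,u+h}$ is bad.

If $Y$ is in the kernel of that bad set, then $|u\rangle\langle u+h|\otimes Y$ is orthogonal to all $m$ chosen elements. It has the same nonzero singular values as $Y$. Since $m/d\le t/D\le m/d+1$ and $\log D=\Theta(\log d)$, we obtain two kernel elements.
\begin{itemize}
\item The projector gives a nonzero matrix of rank at most $\max\{1,Cm/(d\log^2d)\}$, whose nonzero singular values are equal. This proves the statements about rank and about $\kappa_d$.
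\item If $m\ge d\log^2d$, then $2t\ge D\log^2D$. The state $\nu$ gives a matrix of nuclear norm $1$ and operator norm at least $c\sqrt{(d\log d)/m}$. This proves the statement about $\kappa_1$.
\end{itemize}

\section{Proof of Proposition \ref{prop-fourier} (Fourier sampling)}\label{app-fourier}

Fix a set $G$ of $\lfloor N/(2m)\rfloor$ frequencies, and define $x$ by $\hat x=1-\mathbf 1_G$. Then $\norm{x-\delta_0}_2^2=|G|/N\in(0,1/(2m)]$.

Fix an index $k$ and condition on the value $\omega_k\in G$. For $j\ne k$, the differences $\xi_j=\omega_j-\omega_k$ are independent and uniform. Put $\chi_j(t)=e^{2\pi i\xi_jt/N}$ and $s^2=\log N/(12m)$. With $\avg$ denoting the average over $1\le t<N/2$, define
\[
R(t)=\prod_{j\ne k}\bigl(1-2s\operatorname{Re}\chi_j(t)\bigr)\ge0,\qquad
\bar R=\avg R(t),\qquad e_j=\avg R(t)(\chi_j(t)+s).
\]
For these $t$, the variables $R(t)$ have mean $1$, are uncorrelated, and have second moments at most $e^{2s^2m}=N^{1/6}$. For $|\chi|=1$,
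\[
(1-2s\operatorname{Re}\chi)(\chi+s)=(1-s^2)\chi-s\chi^2-s^2\bar\chi .
\]
So a pair $t,t'$ contributes to $\EE|e_j|^2$ only if $at\equiv bt'\pmod N$ for some $a,b\in\{1,2,-1\}$. There are $O(N)$ such pairs, and each contributes $O(N^{1/6}/N^2)$. Hence $\EE\norm{e}_2^2=O(mN^{-5/6})=o(s^2)$. With probability $1-o(1)$, we therefore have $\bar R\ge1/2$ and $\norm{e}_2=o(s)$.

With probability at least $1/2$, no other frequency lies in $G$, and then no $\xi_j$ is zero. Summing over the disjoint events indexed by $k$, all these conditions hold for some $k$ with probability at least $1/4-o(1)$. Assume that they do.

Let $\rho$ be the probability vector proportional to $R$ on $1\le t<N/2$. Define $g$ by $\hat g(\xi_j)=-e_j/\bar R$, with $\hat g=0$ elsewhere. Then $\norm{g}_1\le\sqrt N\norm{g}_2\le2\norm{e}_2=o(s)$. The vector $\nu=(s\delta_0+\rho+g)/(1+s)$ satisfies
\[
\hat\nu(0)=1,\qquad\hat\nu(\xi_j)=0,\qquad\norm{\delta_0-\nu}_1\le\frac{2+o(s)}{1+s}\le2-s .
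\]
Thus $t\mapsto e^{-2\pi i\omega_kt/N}(\delta_0-\nu)(t)$ fits the data, and every minimizer has $\norm{x^\sharp}_1\le2-s$.

The Fourier coefficient of $x^\sharp$ at $\omega_k$ is zero, so $|x^\sharp(0)|\le\sum_{t\ne0}|x^\sharp(t)|$. It follows that $|x^\sharp(0)|\le1-s/2$, and
\[
\norm{x^\sharp-x}_2\ge s/2-(2m)^{-1/2}\ge s/3 .
\]
This proves the proposition with $c=1/54$.

\end{document}
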